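# D-CCA Error Bounds: A Short Proof Based on a Matrix Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Decomposition-based canonical correlation analysis (D-CCA) splits the low-rank signals of two high-dimensional datasets into common and distinctive matrices. Shu, Wang and Zhu (2020) derived convergence rates for its estimators by tracking estimated eigenvectors and canonical directions, with several estimates imported from spiked covariance theory. We give a short, self-contained proof of their theorem that needs neither ingredient. The common matrix and its estimator are expressed through one scalar function, applied to the joint factor covariance matrix and to a sum of two projections. The error bounds then follow from the Hölder continuity of this function. The proof uses weaker assumptions, removes a logarithmic factor, and requires no gaps between canonical correlations.

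*Keywords:* approximate factor model, canonical correlation, Hölder continuity, matrix function, soft thresholding.

## 1 Introduction

When two types of measurements are taken on the same $n$ objects, one often wishes to separate the variation that they share from the variation specific to each. The D-CCA method of Shu et al. (2020) does so by writing the data matrices as

$$\mathbf Y_k=\mathbf X_k+\mathbf E_k=\mathbf C_k+\mathbf D_k+\mathbf E_k\in\mathbb R^{p_k\times n},\qquad k=1,2.$$

Here $\mathbf E_k$ is noise, and the low-rank signal $\mathbf X_k$ is divided into a common matrix $\mathbf C_k$ and a distinctive matrix $\mathbf D_k$. The main result of that paper, its Theorem 3, gives convergence rates for estimators of $\mathbf C_k$, $\mathbf D_k$, $\mathbf X_k$ and the canonical correlations.

The original proof, which is the only one known to us, runs through forty numbered displays. It takes estimates from inside the proofs of three theorems of Wang and Fan (2017). It applies the Davis–Kahan bounds of Yu et al. (2015) first to the signal eigenvectors and then to the canonical directions. It then reconciles the rotations caused by repeated canonical correlations, using a separate uniqueness theorem, and carries the errors through a long matrix product. Later work extends the method (Shu and Qu, 2022; Shu et al., 2022; Niu and Luo, 2026). The closest to our approach is the multi-view method D-GCCA of Shu et al. (2022), which is built from individual eigenvectors of the joint covariance matrix of the factors.

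Our contribution is to show that individual directions never have to be compared. Proposition 1 expresses $\mathbf C_k$ through a fixed function $\phi$ of that covariance matrix. It expresses the estimator, up to a small truncation term, through the same function of a sum of two projections. What remains is a bound on the spectral norm of the noise, a trace computation, and the Cauchy–Schwarz inequality. Beyond standard linear algebra and Markov's inequality, we use only the covering bound for the sphere and Hoeffding's inequality.

The supporting tools are not new. The spectrum of a sum of two projections belongs to the classical theory of principal angles (Halmos, 1969; Björck and Golub, 1973). Sums or products of projections are used for multi-view data by Feng et al. (2018) and Sergazinov et al. (2024). Lemma S.1 is a low-rank version of the Hölder estimate of Wihler (2009), proved by a computation that goes back to Hoffman and Wielandt (1953). Bounding the error of a truncated singular value decomposition (SVD) by Weyl's inequality is a familiar device (see Barigozzi, 2026, Remark 1). Identity (S.6) is the elementary low-rank case of the argument of Wedin (1972).

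Section 2 recalls D-CCA and gives its spectral representation. Section 3 states the error bounds, and Section 4 comments on their scope. Complete proofs are in the supplementary material that follows the references.

We write $\sigma_\ell(\mathbf M)$ and $\lambda_\ell(\mathbf M)$ for singular values and eigenvalues in decreasing order, and $\mathbf M^\dagger$ for the pseudoinverse. The $\ell$-th row and column of $\mathbf M$ are $\mathbf M^{[\ell,:]}$ and $\mathbf M^{[:,\ell]}$. The symbol $\|\cdot\|_{(\cdot)}$ stands for either the spectral norm $\|\cdot\|_2$ or the Frobenius norm $\|\cdot\|_F$, and $t_+=\max(t,0)$. For a symmetric $\mathbf M$, the matrix $\phi(\mathbf M)$ is obtained by applying $\phi$ to the eigenvalues in a spectral decomposition. All limits are taken as $n\to\infty$.

## 2 The D-CCA Method in Spectral Form

The columns of the data matrices are $n$ independent copies of $(\boldsymbol y_1,\boldsymbol y_2)$, generated from independent copies of $(\boldsymbol f_1,\boldsymbol f_2,\boldsymbol e_1,\boldsymbol e_2)$ by

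$$\boldsymbol y_k=\boldsymbol x_k+\boldsymbol e_k=\mathbf B_k\boldsymbol f_k+\boldsymbol e_k,\qquad \operatorname{cov}(\boldsymbol f_k)=\mathbf I_{r_k}. \tag{1}$$

All vectors have mean zero, and $\mathbf B_k\in\mathbb R^{p_k\times r_k}$ is deterministic with fixed rank $r_k\ge1$. The distribution may otherwise depend on $n$. Put $\boldsymbol\Sigma_k=\mathbf B_k\mathbf B_k^\top$, $r_{\min}=\min(r_1,r_2)$ and $m=r_1+r_2$.

### 2.1 Common and distinctive matrices

An SVD of $\operatorname{cov}(\boldsymbol f_1,\boldsymbol f_2)$ rotates the factors into canonical variables $\boldsymbol z_1,\boldsymbol z_2$. Their cross-covariance matrix is rectangular diagonal, and its diagonal entries $1\ge\rho_1\ge\dots\ge\rho_{r_{\min}}\ge0$ are the canonical correlations. Let $r_{12}$ be the number of positive ones.

We absorb the rotation into $\mathbf B_k$, which affects none of our assumptions. Thus $\boldsymbol f_k=\boldsymbol z_k$, $\mathbf B_k=\operatorname{cov}(\boldsymbol x_k,\boldsymbol z_k)$ and $\mathbf X_k=\mathbf B_k\mathbf Z_k$, where $\mathbf Z_k$ is the sample matrix of $\boldsymbol z_k$. With

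$$a(\rho)=\frac12\left(1-\sqrt{\frac{1-\rho}{1+\rho}}\right),$$

the D-CCA matrices are

$$\mathbf C_k=\sum_{\ell=1}^{r_{12}}a(\rho_\ell)\,\mathbf B_k^{[:,\ell]}\big(\mathbf Z_1^{[\ell,:]}+\mathbf Z_2^{[\ell,:]}\big),\qquad \mathbf D_k=\mathbf X_k-\mathbf C_k. \tag{2}$$

### 2.2 The estimators

The initial signal estimator $\widetilde{\mathbf X}_k$ keeps the leading $r_k$ terms of an SVD of $\mathbf Y_k$ and replaces their singular values by

$$\sqrt{\big(\sigma_\ell^2(\mathbf Y_k)-\tau_kp_k\big)_+},\qquad\text{where}\quad \tau_k=\frac{\sum_{\ell>r_k}\sigma_\ell^2(\mathbf Y_k)}{np_k-nr_k-p_kr_k}. \tag{3}$$

Let $\widetilde r_k\le r_k$ be its rank. Let $\boldsymbol u_{k1},\dots,\boldsymbol u_{k\widetilde r_k}\in\mathbb R^n$, $k=1,2$, be principal vectors of the row spaces of $\widetilde{\mathbf X}_1$ and $\widetilde{\mathbf X}_2$, and set $\boldsymbol u_{k\ell}=\mathbf 0$ for $\widetilde r_k<\ell\le r_k$. That is, the nonzero $\boldsymbol u_{k\ell}$ form an orthonormal basis of the $k$-th row space, $\boldsymbol u_{1\ell}^\top\boldsymbol u_{2j}=0$ for $\ell\ne j$, and the numbers $\widehat\rho_\ell=\boldsymbol u_{1\ell}^\top\boldsymbol u_{2\ell}\in[0,1]$ are nonincreasing. Let $\widetilde r_{12}$ count the positive $\widehat\rho_\ell$. For $r\le r_{\min}$ define

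$$\widehat{\mathbf C}_k^{(r)}=\widetilde{\mathbf X}_k\sum_{\ell=1}^{r}a(\widehat\rho_\ell)\,\boldsymbol u_{k\ell}(\boldsymbol u_{1\ell}+\boldsymbol u_{2\ell})^\top, \tag{4}$$

and set

$$\widehat{\mathbf C}_k=\widehat{\mathbf C}_k^{(r_{12})},\qquad \widehat{\mathbf D}_k=\widetilde{\mathbf X}_k-\widehat{\mathbf C}_k^{(\widetilde r_{12})},\qquad \widehat{\mathbf X}_k=\widehat{\mathbf C}_k+\widehat{\mathbf D}_k. \tag{5}$$

These are the estimators (23)–(25) of Shu et al. (2020). In their notation, $\boldsymbol u_{k\ell}^\top=n^{-1/2}\widehat{\mathbf Z}_k^{[\ell,:]}$, $\widehat\rho_\ell=\sigma_\ell(\widehat{\boldsymbol\Theta})$ and $\rho_\ell=\sigma_\ell(\boldsymbol\Theta)$.

### 2.3 Spectral representation

Stack $\boldsymbol z_1,\boldsymbol z_2$ into $\boldsymbol z\in\mathbb R^m$, and $\mathbf Z_1,\mathbf Z_2$ into $\mathbf Z\in\mathbb R^{m\times n}$. Let $\mathbf J_1=(\mathbf I_{r_1},\mathbf 0)$ and $\mathbf J_2=(\mathbf 0,\mathbf I_{r_2})$, so that $\mathbf J_k\mathbf Z=\mathbf Z_k$. Let $\widehat{\mathbf P}_k=\sum_\ell\boldsymbol u_{k\ell}\boldsymbol u_{k\ell}^\top$ be the projection onto the row space of $\widetilde{\mathbf X}_k$. Define

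$$\mathbf G=\operatorname{cov}(\boldsymbol z),\qquad \widehat{\mathbf S}=\widehat{\mathbf P}_1+\widehat{\mathbf P}_2,\qquad 
\phi(t)=\begin{cases}0,&t\le1,\\ 1-\sqrt{2/t-1},&1\le t\le2,\\ 1,&t\ge2.\end{cases}$$

The function is chosen so that $\phi(1+\rho)=2a(\rho)$ and $\phi(1-\rho)=0$ for $\rho\in[0,1]$.

**Proposition 1** (Spectral representation)**.** *For $k=1,2$ and $\ell\le r_{\min}$,*

$$\mathbf C_k=\mathbf B_k\mathbf J_k\,\phi(\mathbf G)\,\mathbf Z,\qquad \widehat{\mathbf C}_k^{(\widetilde r_{12})}=\widetilde{\mathbf X}_k\,\phi(\widehat{\mathbf S}), \tag{6}$$

$$\rho_\ell=\big(\lambda_\ell(\mathbf G)-1\big)_+,\qquad \widehat\rho_\ell=\big(\lambda_\ell(\widehat{\mathbf S})-1\big)_+. \tag{7}$$

The right-hand sides are unchanged when the orthonormal basis of either factor space or either row space is rotated. This is why ties among canonical correlations need no separate treatment.

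## 3 Theoretical Properties of the Estimators

**Assumption 1.** *For $k=1,2$ and positive constants $\kappa_0$, $K$ and $s_0$:*

*(a) $p_k>\kappa_0n$, and the ratios $\lambda_1(\boldsymbol\Sigma_k)/\lambda_{r_k}(\boldsymbol\Sigma_k)$ and $p_k/(n\lambda_1(\boldsymbol\Sigma_k))$ are bounded.*

*(b) $\mathbf Y_k=\mathbf A_k\mathbf W_k$, where $\mathbf A_k\in\mathbb R^{p_k\times p_k}$ is deterministic. The entries $w$ of $\mathbf W_k$ are independent, with mean zero, variance one and $\sup_{q\ge1}q^{-1/2}(\mathbb E|w|^q)^{1/q}\le K$.*

*(c) $\|\operatorname{cov}(\boldsymbol e_k)\|_2\le s_0$, and $\mathbb E\|\boldsymbol f_k\|_2^4$ is bounded.*

These conditions follow from Assumption 1 of Shu et al. (2020). Their condition (III) is (b) with $\mathbf A_k=\mathbf V\boldsymbol\Lambda^{1/2}$, where $\mathbf V\boldsymbol\Lambda\mathbf V^\top$ is a spectral decomposition of $\operatorname{cov}(\boldsymbol y_k)$. Their condition (V) bounds the absolute row sums of $\operatorname{cov}(\boldsymbol e_k)$ by $s_0$ and gives the factors exponential-type tails, which implies (c). Their condition (II) contains (a) with $\operatorname{cov}(\boldsymbol y_k)$ in place of $\boldsymbol\Sigma_k$, together with $\lambda_{r_k}(\operatorname{cov}(\boldsymbol y_k))\to\infty$. In their model $\operatorname{cov}(\boldsymbol y_k)=\boldsymbol\Sigma_k+\operatorname{cov}(\boldsymbol e_k)$, so corresponding eigenvalues of $\operatorname{cov}(\boldsymbol y_k)$ and $\boldsymbol\Sigma_k$ differ by at most $s_0$, and (a) follows. Their remaining requirements, including the gaps between spiked eigenvalues and the entrywise bound on $\mathbf B_k$, are not needed.

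Our rate and that of Shu et al. (2020) are, respectively,

$$\eta=\frac1{\sqrt n}+\sum_{k=1}^2\sqrt{\frac{p_k}{n\lambda_1(\boldsymbol\Sigma_k)}},\qquad 
\delta_\theta=\min\left\{\frac1{\sqrt n}+\sum_{k=1}^2\sqrt{\frac{p_k\log p_k}{n\lambda_1(\boldsymbol\Sigma_k)}},\ 1\right\}.$$

Condition (a) gives $\eta=O(1)$ and $p_k\to\infty$, and therefore $\eta=O(\delta_\theta)$.

**Theorem 1.** *Under Assumption 1, for $k=1,2$ and in both norms,*

$$\frac{\|\widehat{\mathbf C}_k-\mathbf C_k\|_{(\cdot)}+\|\widehat{\mathbf D}_k-\mathbf D_k\|_{(\cdot)}}{\|\mathbf X_k\|_{(\cdot)}}=O_P(\eta^{1/2}), \tag{8}$$

$$\frac{\|\widehat{\mathbf X}_k-\mathbf X_k\|_{(\cdot)}}{\|\mathbf X_k\|_{(\cdot)}}=O_P(\eta),\qquad \max_{\ell\le r_{\min}}|\widehat\rho_\ell-\rho_\ell|=O_P(\eta). \tag{9}$$

To recover the original statement, put $\Delta=\delta_\theta^{1/2}$ and $\alpha_{\mathbf M,(\cdot)}=\|\mathbf M\|_{(\cdot)}/\|\mathbf X_k\|_{(\cdot)}$. Both $\eta$ and $\eta^{1/2}$ are $O(\Delta)$, so Theorem 1 yields

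$$\frac{\|\widehat{\mathbf M}-\mathbf M\|_{(\cdot)}}{\|\mathbf M\|_{(\cdot)}}=O_P\!\left(\frac{\Delta}{\alpha_{\mathbf M,(\cdot)}}\right)\quad\text{for }\mathbf M=\mathbf C_k,\mathbf D_k,\mathbf X_k,\qquad \max_{\ell\le r_{\min}}|\widehat\rho_\ell-\rho_\ell|=O_P(\delta_\theta).$$

These are all four conclusions of Theorem 3 of Shu et al. (2020). The same proof gives their Corollary 1 on estimated ranks.

**Corollary 1.** *Let Assumption 1 hold, and compute the estimators with integer ranks $\breve r_k\xrightarrow{P}r_k$, taking undefined $\widehat\rho_\ell$ to be zero. Suppose that $\min(r_{12},\widetilde r_{12})\le r\le r_{\min}$. Then (8) and (9) hold with $\widehat{\mathbf C}_k^{(r)}$ and $\widehat{\mathbf C}_k^{(r)}+\widehat{\mathbf D}_k$ in place of $\widehat{\mathbf C}_k$ and $\widehat{\mathbf X}_k$.*

The square root in (8) comes only from the infinite slope of $\phi$ at $2$. A short additional argument, not needed for Theorem 1, removes it unless a canonical correlation approaches one from below.

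**Corollary 2.** *Let Assumption 1 hold, and suppose that no $\rho_\ell$ lies in $(1-\varepsilon,1)$ for some constant $\varepsilon\in(0,1)$. Then (8) holds with $O_P(\eta)$ on the right-hand side.*

Corollary 2 applies whenever the canonical correlations do not depend on $n$, even if some of them equal one. Rates without the square root are known for estimators of D-GCCA type, under eigenvalue separation and with further nuisance parameters supplied (Shu et al., 2022; Niu and Luo, 2026, Theorem 1). Corollary 2 concerns the unmodified D-CCA estimators.

## 4 Discussion

The quantities estimated by D-CCA are continuous functions of the covariance structure, although the canonical directions used to define them are not. Working with these functions directly accounts for both the shorter proof and the absence of gap conditions.

The noise enters only through $\|\mathbf E_k\|_2$, so another noise model can be treated once this norm is bounded. As in the original theorem, the ranks are fixed. We do not address lower bounds or the consistency of rank selection.

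## References

Barigozzi, M. (2026), "Principal component analysis for high-dimensional approximate factor models in time series: Assumptions, asymptotic theory, and identification," arXiv:2211.01921, version of October 2026.

Björck, Å. and Golub, G. H. (1973), "Numerical methods for computing angles between linear subspaces," *Mathematics of Computation*, 27, 579–594.

Feng, Q., Jiang, M., Hannig, J., and Marron, J. S. (2018), "Angle-based joint and individual variation explained," *Journal of Multivariate Analysis*, 166, 241–265.

Halmos, P. R. (1969), "Two subspaces," *Transactions of the American Mathematical Society*, 144, 381–389.

Hoffman, A. J. and Wielandt, H. W. (1953), "The variation of the spectrum of a normal matrix," *Duke Mathematical Journal*, 20, 37–39.

Niu, T. and Luo, S. (2026), "High-dimensional heterogeneous factor-augmented generalized linear regression models for multi-view data," arXiv:2612.05216.

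Sergazinov, R., Taeb, A., and Gaynanova, I. (2024), "A spectral method for multi-view subspace learning using the product of projections," arXiv:2410.19125.

Shu, H. and Qu, Z. (2022), "CDPA: Common and distinctive pattern analysis between high-dimensional datasets," *Electronic Journal of Statistics*, 16, 2475–2517.

Shu, H., Qu, Z., and Zhu, H. (2022), "D-GCCA: Decomposition-based generalized canonical correlation analysis for multi-view high-dimensional data," *Journal of Machine Learning Research*, 23(169), 1–64.

Shu, H., Wang, X., and Zhu, H. (2020), "D-CCA: A decomposition-based canonical correlation analysis for high-dimensional datasets," *Journal of the American Statistical Association*, 115, 292–306.

Vershynin, R. (2012), "Introduction to the non-asymptotic analysis of random matrices," in *Compressed Sensing*, Cambridge University Press, pp. 210–268.

Wang, W. and Fan, J. (2017), "Asymptotics of empirical eigenstructure for high dimensional spiked covariance," *The Annals of Statistics*, 45, 1342–1374.

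Wedin, P.-Å. (1972), "Perturbation bounds in connection with singular value decomposition," *BIT*, 12, 99–111.

Wihler, T. P. (2009), "On the Hölder continuity of matrix functions for normal matrices," *Journal of Inequalities in Pure and Applied Mathematics*, 10(4), Article 91.

Yu, Y., Wang, T., and Samworth, R. J. (2015), "A useful variant of the Davis–Kahan theorem for statisticians," *Biometrika*, 102, 315–323.

# Supplementary Material

## S.1 Technical Proofs

**Lemma S.1.** *If $\mathbf M$ and $\mathbf N$ are symmetric matrices of the same size, each of rank at most $m$, then*

$$\|\phi(\mathbf M)-\phi(\mathbf N)\|_F^2\le2\sqrt{2m}\,\|\mathbf M-\mathbf N\|_F.$$

*Proof.* For $s,t\in[1,2]$ we have $|\phi(s)-\phi(t)|^2\le|2/s-2/t|\le2|s-t|$. The bound $2|s-t|$ extends to all real $s,t$, because $\phi$ is constant on either side of $[1,2]$.

Take orthonormal eigenbases $\{\boldsymbol g_i\}$ of $\mathbf M$ and $\{\boldsymbol h_j\}$ of $\mathbf N$, with eigenvalues $\mu_i$ and $\mu_j'$, and put $\omega_{ij}=(\boldsymbol g_i^\top\boldsymbol h_j)^2$. For any function $\psi$, summing the squares of $\boldsymbol g_i^\top\{\psi(\mathbf M)-\psi(\mathbf N)\}\boldsymbol h_j$ gives

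$$\|\psi(\mathbf M)-\psi(\mathbf N)\|_F^2=\sum_{i,j}\omega_{ij}\,|\psi(\mu_i)-\psi(\mu_j')|^2. \tag{S.1}$$

Every row and column of $(\omega_{ij})$ sums to one. A pair with $\mu_i\ne\mu_j'$ involves a nonzero eigenvalue, so such pairs have total weight at most $2m$. By the Cauchy–Schwarz inequality,

$$\|\phi(\mathbf M)-\phi(\mathbf N)\|_F^2\le2\sum_{i,j}\omega_{ij}|\mu_i-\mu_j'|\le2\sqrt{2m}\,\Big(\sum_{i,j}\omega_{ij}|\mu_i-\mu_j'|^2\Big)^{1/2}.$$

The last sum is $\|\mathbf M-\mathbf N\|_F^2$, by (S.1) with $\psi(t)=t$. □

**Proof of Proposition 1.** Let $(\mathbf M,\boldsymbol v_{k\ell},\varrho_\ell)$ stand for either $(\mathbf G,(\mathbf J_k^\top)^{[:,\ell]},\rho_\ell)$ or $(\widehat{\mathbf S},\boldsymbol u_{k\ell},\widehat\rho_\ell)$. In both cases the definitions give

$$\mathbf M(\boldsymbol v_{1\ell}\pm\boldsymbol v_{2\ell})=(1\pm\varrho_\ell)(\boldsymbol v_{1\ell}\pm\boldsymbol v_{2\ell})\quad(\ell\le r_{\min}),\qquad \mathbf M\boldsymbol v_{k\ell}=\boldsymbol v_{k\ell}\quad(\ell>r_{\min}).$$

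Vectors with different $\ell$ are orthogonal, and the span of all the $\boldsymbol v_{k\ell}$ contains the range of $\mathbf M$. Hence the eigenvalues of $\mathbf M$ above one, counted with multiplicity, are exactly the numbers $1+\varrho_\ell$ with $\varrho_\ell>0$. This proves (7).

Since $\phi(1+\varrho)=2a(\varrho)$ and $\phi$ vanishes on $[0,1]$, writing $\boldsymbol v_{k\ell}=\frac12(\boldsymbol v_{1\ell}+\boldsymbol v_{2\ell})\pm\frac12(\boldsymbol v_{1\ell}-\boldsymbol v_{2\ell})$ gives

$$\boldsymbol v_{k\ell}^\top\phi(\mathbf M)=a(\varrho_\ell)(\boldsymbol v_{1\ell}+\boldsymbol v_{2\ell})^\top\quad(\ell\le r_{\min}),\qquad \boldsymbol v_{k\ell}^\top\phi(\mathbf M)=\mathbf 0\quad(\ell>r_{\min}).$$

Apply this to $\mathbf B_k\mathbf J_k=\sum_\ell\mathbf B_k^{[:,\ell]}\boldsymbol v_{k\ell}^\top$ in the first case, and to $\widetilde{\mathbf X}_k=\sum_\ell\widetilde{\mathbf X}_k\boldsymbol u_{k\ell}\boldsymbol u_{k\ell}^\top$ in the second. As $a(0)=0$, comparison with (2) and (4) proves (6). □

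**Proof of Theorem 1.** Put $\nu_k=\sqrt{n\lambda_1(\boldsymbol\Sigma_k)}=\sqrt n\,\|\mathbf B_k\|_2$, and take $n$ so large that $\min(n,p_1,p_2)\ge3m$.

*Step 1: the denoising error.* We omit the index $k$ until (S.3). The unit spheres of $\mathbb R^p$ and $\mathbb R^n$ have $1/4$-nets of sizes at most $9^p$ and $9^n$, and $\|\mathbf W\|_2\le2\max|\boldsymbol g^\top\mathbf W\boldsymbol h|$ over these nets. For fixed unit vectors, Hoeffding's inequality for sub-Gaussian sums gives $\mathbb P(|\boldsymbol g^\top\mathbf W\boldsymbol h|>t)\le\exp(1-\kappa t^2/K^2)$, with an absolute constant $\kappa>0$ (Vershynin, 2012, Lemma 5.2 and Proposition 5.10). A union bound gives $\|\mathbf W\|_2=O_P(\sqrt{n+p})$.

Let $\boldsymbol\Pi=\mathbf B\mathbf B^\dagger$ be the projection onto the column space of $\mathbf B$. Then $(\mathbf I-\boldsymbol\Pi)\mathbf E=(\mathbf I-\boldsymbol\Pi)\mathbf Y=(\mathbf I-\boldsymbol\Pi)\mathbf A\mathbf W$. Comparing the covariance matrices of one column shows that $\|(\mathbf I-\boldsymbol\Pi)\mathbf A\|_2^2\le s_0$. Also, $\mathbb E\|\boldsymbol\Pi\mathbf E\|_F^2=n\operatorname{tr}\{\boldsymbol\Pi\operatorname{cov}(\boldsymbol e)\}\le nrs_0$. Since $p>\kappa_0n$,

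$$\|\mathbf E\|_2\le\|\boldsymbol\Pi\mathbf E\|_F+\sqrt{s_0}\,\|\mathbf W\|_2=O_P(\sqrt p). \tag{S.2}$$

As $\operatorname{rank}(\mathbf X)\le r$, Weyl's inequality gives $\sigma_\ell(\mathbf Y)\le\|\mathbf E\|_2$ for $\ell>r$. At most $n$ singular values are nonzero, so

$$\tau p\le\frac{\|\mathbf E\|_2^2}{1-r/p-r/n}\le4\|\mathbf E\|_2^2.$$

Passing from $\mathbf Y$ to $\widetilde{\mathbf X}$ changes each of the first $r$ singular values by at most $\sqrt{\tau p}$, and each of the others by at most $\|\mathbf E\|_2$. Thus $\|\widetilde{\mathbf X}-\mathbf Y\|_2\le2\|\mathbf E\|_2$, and by (S.2),

$$\|\widetilde{\mathbf X}_k-\mathbf X_k\|_2\le3\|\mathbf E_k\|_2=O_P(\eta\nu_k). \tag{S.3}$$

*Step 2: from $\mathbf G$ to $\widehat{\mathbf S}$.* We link these two matrices through the Gram matrices

$$\overline{\mathbf G}=n^{-1}\mathbf Z\mathbf Z^\top\qquad\text{and}\qquad\overline{\mathbf S}=n^{-1}\mathbf Z^\top\mathbf Z,$$

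which have the same nonzero eigenvalues. Define $\overline{\mathbf G}_k$ and $\overline{\mathbf S}_k$ likewise from $\mathbf Z_k$, so that $\overline{\mathbf S}=\overline{\mathbf S}_1+\overline{\mathbf S}_2$. Independence of the columns gives $\mathbb E\|\overline{\mathbf G}-\mathbf G\|_F^2\le\mathbb E\|\boldsymbol z\|_2^4/n$, whence

$$\|\overline{\mathbf G}_k-\mathbf I_{r_k}\|_F\le\|\overline{\mathbf G}-\mathbf G\|_F=O_P(n^{-1/2}). \tag{S.4}$$

In particular, all $r_k$ singular values of $\mathbf Z_k$ are $\sqrt n\,(1+o_P(1))$. Together with (S.3) and $\eta=O(1)$, this gives

$$\|\mathbf Z\|_2=O_P(\sqrt n),\qquad\|\mathbf X_k\|_2=\nu_k(1+o_P(1)),\qquad\|\widetilde{\mathbf X}_k\|_2=O_P(\nu_k). \tag{S.5}$$

Because $\mathbf Z_k=\mathbf B_k^\dagger\mathbf X_k$ and $\widetilde{\mathbf X}_k(\mathbf I-\widehat{\mathbf P}_k)=\mathbf 0$,

$$\mathbf R_k:=n^{-1/2}\mathbf Z_k(\mathbf I-\widehat{\mathbf P}_k)=n^{-1/2}\mathbf B_k^\dagger(\mathbf X_k-\widetilde{\mathbf X}_k)(\mathbf I-\widehat{\mathbf P}_k). \tag{S.6}$$

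This matrix has $r_k$ rows, and $n^{-1/2}\|\mathbf B_k^\dagger\|_2=O(1/\nu_k)$ by (a). Hence $\|\mathbf R_k\|_F=O_P(\eta)$ by (S.3). Using $\operatorname{tr}(\widehat{\mathbf P}_k\overline{\mathbf S}_k)=\operatorname{tr}(\overline{\mathbf G}_k)-\|\mathbf R_k\|_F^2$ and $\widetilde r_k\le r_k$, we find

$$\|\widehat{\mathbf P}_k-\overline{\mathbf S}_k\|_F^2=\widetilde r_k-2\operatorname{tr}(\overline{\mathbf G}_k)+\operatorname{tr}(\overline{\mathbf G}_k^2)+2\|\mathbf R_k\|_F^2\le\|\overline{\mathbf G}_k-\mathbf I_{r_k}\|_F^2+2\|\mathbf R_k\|_F^2.$$

Therefore

$$\|\widehat{\mathbf S}-\overline{\mathbf S}\|_F=O_P(\eta). \tag{S.7}$$

By (7) and Weyl's inequality, $\max_\ell|\widehat\rho_\ell-\rho_\ell|\le\|\widehat{\mathbf S}-\overline{\mathbf S}\|_2+\|\overline{\mathbf G}-\mathbf G\|_2=O_P(\eta)$. This is the second bound in (9).

*Step 3: the matrix estimators.* An SVD of $\mathbf Z$ shows that $\phi(\overline{\mathbf G})\mathbf Z=\mathbf Z\phi(\overline{\mathbf S})$, so $\mathbf B_k\mathbf J_k\phi(\overline{\mathbf G})\mathbf Z=\mathbf X_k\phi(\overline{\mathbf S})$. Write $\widetilde{\mathbf C}_k=\widehat{\mathbf C}_k^{(\widetilde r_{12})}$. Then (6) gives

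$$\widetilde{\mathbf C}_k-\mathbf C_k=(\widetilde{\mathbf X}_k-\mathbf X_k)\phi(\widehat{\mathbf S})+\mathbf X_k\{\phi(\widehat{\mathbf S})-\phi(\overline{\mathbf S})\}+\mathbf B_k\mathbf J_k\{\phi(\overline{\mathbf G})-\phi(\mathbf G)\}\mathbf Z. \tag{S.8}$$

The first term has spectral norm $O_P(\eta\nu_k)$, by (S.3) and $0\le\phi\le1$. All four arguments of $\phi$ have rank at most $m$, so Lemma S.1 with (S.4), (S.5) and (S.7) bounds the other two terms by $O_P(\eta^{1/2}\nu_k)$. Thus $\|\widetilde{\mathbf C}_k-\mathbf C_k\|_2=O_P(\eta^{1/2}\nu_k)$.

Next, $2a(\rho)\le\rho$ on $[0,1]$, because $(1-\rho)/(1+\rho)\ge(1-\rho)^2$. Also, $\widehat\rho_\ell=0$ for $\ell>\widetilde r_{12}$ and $\rho_\ell=0$ for $\ell>r_{12}$. Hence (4) gives, simultaneously for all $r$ with $\min(r_{12},\widetilde r_{12})\le r\le r_{\min}$,

$$\|\widetilde{\mathbf C}_k-\widehat{\mathbf C}_k^{(r)}\|_2\le\|\widetilde{\mathbf X}_k\|_2\sum_{\ell>r}\widehat\rho_\ell\le\|\widetilde{\mathbf X}_k\|_2\sum_{\ell>r_{12}}|\widehat\rho_\ell-\rho_\ell|=O_P(\eta\nu_k). \tag{S.9}$$

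Take $r=r_{12}$. The spectral-norm bounds in (8) and (9) now follow from $\|\mathbf X_k\|_2=\nu_k(1+o_P(1))$ and the identities

$$\begin{aligned}
\widehat{\mathbf C}_k-\mathbf C_k&=(\widetilde{\mathbf C}_k-\mathbf C_k)-(\widetilde{\mathbf C}_k-\widehat{\mathbf C}_k),\\
\widehat{\mathbf D}_k-\mathbf D_k&=(\widetilde{\mathbf X}_k-\mathbf X_k)-(\widetilde{\mathbf C}_k-\mathbf C_k),\\
\widehat{\mathbf X}_k-\mathbf X_k&=(\widetilde{\mathbf X}_k-\mathbf X_k)-(\widetilde{\mathbf C}_k-\widehat{\mathbf C}_k).
\end{aligned}$$

The columns of these three matrices lie in the sum of the column spaces of $\widetilde{\mathbf X}_k$ and $\mathbf B_k$. Their Frobenius norms are therefore at most $\sqrt{2r_k}$ times their spectral norms. Since $\|\mathbf X_k\|_F\ge\|\mathbf X_k\|_2$, the Frobenius-norm bounds follow as well. □

**Proof of Corollary 1.** With probability tending to one, $\breve r_k=r_k$ for both $k$, and the estimators then coincide with those computed from the true ranks. The bound (S.9) already covers the stated range of $r$, so the end of Step 3 applies with $\widehat{\mathbf C}_k^{(r)}$ in place of $\widehat{\mathbf C}_k$. □

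**Proof of Corollary 2.** Let $\psi$ equal $\phi$ outside $I=(2-\varepsilon/2,2)$ and interpolate linearly across $I$. Then $0\le\psi\le1$, and $\psi$ is Lipschitz with a constant $L$ depending only on $\varepsilon$. No eigenvalue of $\mathbf G$ lies in $I$, so $\psi(\mathbf G)=\phi(\mathbf G)$. By (S.1), $\|\psi(\mathbf M)-\psi(\mathbf N)\|_F\le L\|\mathbf M-\mathbf N\|_F$. The decomposition (S.8) with $\psi$ in place of $\phi$ therefore gives

$$\|\widetilde{\mathbf X}_k\psi(\widehat{\mathbf S})-\mathbf C_k\|_2=O_P(\eta\nu_k).$$

By (S.5) and the end of Step 3, it suffices to prove $\|\phi(\widehat{\mathbf S})-\psi(\widehat{\mathbf S})\|_2=O_P(\eta)$. Only eigenvalues $t=1+\widehat\rho_\ell\in I$ contribute to this norm, and there are two cases.

If $\rho_\ell\le1-\varepsilon$, then $\widehat\rho_\ell-\rho_\ell\ge\varepsilon/2$. Hence $|\phi(t)-\psi(t)|\le1\le2|\widehat\rho_\ell-\rho_\ell|/\varepsilon$, and the last quantity is $O_P(\eta)$.

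Otherwise $\ell\le q$, where $q$ is the number of canonical correlations equal to one. The first $q$ rows of $\mathbf Z_1$ and $\mathbf Z_2$ coincide almost surely. With probability tending to one, $\lambda_{r_k}(\overline{\mathbf G}_k)\ge1/2$ for both $k$. On this event those rows span a $q$-dimensional space. Each unit vector $\boldsymbol v$ in it can be written, for each $k$, as $n^{-1/2}\mathbf Z_k^\top\boldsymbol b_k$ with $\|\boldsymbol b_k\|_2^2\le2$. Consequently,

$$2-\boldsymbol v^\top\widehat{\mathbf S}\boldsymbol v=\sum_{k=1}^2\|(\mathbf I-\widehat{\mathbf P}_k)\boldsymbol v\|_2^2=\sum_{k=1}^2\|\mathbf R_k^\top\boldsymbol b_k\|_2^2\le2\sum_{k=1}^2\|\mathbf R_k\|_F^2.$$

The Courant–Fischer formula gives $2-t\le2-\lambda_q(\widehat{\mathbf S})=O_P(\eta^2)$. Since $\phi(2)=\psi(2)$, we conclude that $|\phi(t)-\psi(t)|\le\sqrt{2(2-t)}+L(2-t)=O_P(\eta)$. □
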